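# Neyman-Pearson multiclass classification under instance-dependent label noise: a sharp identifiability threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Tian and Li (2026) showed that an exponential tilting model for the clean classes permits Neyman–Pearson classification from noisy labels, provided that one unknown transition matrix governs all instances. They left instance-dependent noise as an open problem. We study transition matrices that combine $r$ unknown matrices, called parts, with unknown weights that may be any measurable functions of the instance. Each instance has one noisy label, and there are no anchor points. With $K$ classes, the threshold is $r=K$. If $r<K$, then for every weight function the clean posterior and the whole instance-dependent transition matrix are identifiable once a null set of parameters is removed. If $r\ge K$, identifiability fails on an open set of parameters even when the parts are known, and no procedure can both control class-specific errors and approach the optimal risk. Below the threshold, we give a $\sqrt n$-consistent, asymptotically normal estimator that never estimates the weights. The resulting classifier meets all error constraints with a prescribed probability at every sample size, and its excess risk is $O_p(n^{-1/2})$.

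## 1 Introduction

### 1.1 Label noise depends on the instance

Some instances are harder to label than others, and different instances go to different annotators by rules that are seldom recorded. The transition matrix from true to observed labels is then a function $T(x)$ of the features. A standard description is the *part-dependent* model of Xia et al. (2020),
$$T(x)=\sum_{j=1}^r h_j(x)\,T_j .$$
For example, $T_j$ may describe annotator $j$, and $h_j(x)$ the probability that $x$ is sent to that annotator. We treat both the matrices and the weights as unknown.

### 1.2 Neyman–Pearson classification under instance-independent noise

Let $X\in\mathbb R^p$ and $Y\in[K]=\{0,\dots,K-1\}$. A randomized classifier $\phi$ outputs class $k$ with probability $\phi_k(x)$, and its error on class $k$ is $R_k(\phi)=\mathbb E\{1-\phi_k(X)\mid Y=k\}$. Given costs $\rho_k\ge0$, a set $\mathcal S\subset[K]$ and levels $\alpha_k\in(0,1)$, the Neyman–Pearson multiclass classification (NPMC) problem is
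$$\min_\phi\ \mathcal R(\phi)=\sum_k\rho_kR_k(\phi)\quad\text{subject to}\quad R_k(\phi)\le\alpha_k,\ \ k\in\mathcal S. \tag{1}$$

Tian and Feng (2024) treat (1) with clean labels. Yao et al. (2023) treat the binary case with noise rates that are known or bounded. Zhang, Tian and Li (2026) remove the need for that knowledge by imposing a density ratio model (DRM), and prove $R_k\le\alpha_k+o_p(1)$ for their multiclass classifier. Their setting is $r=1$. They close by asking for an extension to the noise of Xia et al. (2020).

### 1.3 Challenges of instance-dependent noise

Some structure is needed even when $T$ is constant (Bakshi and Maity, 2023). It may come from a parametric link (Hausman et al., 1998), sufficiently scattered posteriors (Li et al., 2021), or nearly pure regions of the feature space (de Juan et al., 2026).

Existing results for varying $T(x)$ require more. Xia et al. (2020) equate the weights with those that reconstruct the features. They also use at least $r$ anchor points per class, that is, instances whose true class is certain. The identification of the parts in Ren (2026) also rests on anchors. Liu et al. (2023) show that three independent noisy labels are needed at the level of a single instance, and obtain substitutes from clusterability or conditionally independent features. Lewbel (2000) allows covariate-dependent errors in a binary response, using a regressor that is excluded from the error rates.

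Without such information the difficulty is visible from a count. The observed posterior supplies $K-1$ functions of $x$, and the weights use up $r-1$ of them. When $r=K-1$, a single equation remains to determine the clean posterior and all the parts. The count alone does not settle the question: Examples 2.1 and 3.1 show failures with $r=2$ and arbitrarily large $K$.

### 1.4 Our contributions and overview

Our main result is that the DRM generically withstands $K-1$ parts with unrestricted weights, and no more (Theorem 3.1). The conditions on the parts are explicit. The features may be confined to a small ball on which no class is likely. To our knowledge, this is the first identification of part-dependent noise from one label without anchors or a model for the weights.

We then estimate the clean posterior at rate $n^{-1/2}$ with no smoothness assumption on $T(x)$ (Theorem 3.2). This gives finite-sample error control and $O_p(n^{-1/2})$ excess risk in (1) (Theorem 4.1). Both cannot be achieved above the threshold (Theorem 4.2).

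Several tools are borrowed. Projecting out a nuisance that enters linearly is the idea of functional differencing (Bonhomme, 2012). Our criterion follows Domínguez and Lobato (2004) and Muandet et al. (2020), and tightening the constraints follows Rigollet and Tong (2011). Lemma A.1 combines the minimal basis argument used in blind channel identification (Forney, 1975; Abed-Meraim et al., 1997) with the additivity of Newton polytopes (Ostrowski, 1975). What is new is that the equations left after projection determine the model, both globally and to first order.

Section 2 sets up the problem. Section 3 treats identifiability and estimation, Section 4 treats classification, and Section 5 concludes. Proofs are in the appendix.

## 2 Problem setting

We observe $n$ independent copies of $(X,\widetilde Y)$, where $\widetilde Y\in[K]$ is the noisy label and $K\ge2$. Write
$$\pi_k^*(x)=\mathbb P(Y=k\mid X=x),\qquad \widetilde\pi_l^*(x)=\mathbb P(\widetilde Y=l\mid X=x),$$
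$$T^*_{lk}(x)=\mathbb P(\widetilde Y=l\mid Y=k,X=x).$$
A transition matrix is a nonnegative matrix with unit column sums. We write $e_k$ for the coordinate vectors and $\mathbf 1$ for the vector of ones.

Let $\mathcal L^*$ be the smallest linear space of matrices that contains $T^*(X)$ almost surely. We call $r=\dim\mathcal L^*$ the *number of parts*. For a basis $T_1,\dots,T_r$ of transition matrices,
$$T^*(x)=\sum_{j=1}^rh_j(x)T_j,\qquad \sum_jh_j(x)=1. \tag{2}$$
The weights $h$ are bounded and measurable. By minimality of $\mathcal L^*$, no constant vector $b\neq0$ has $b^\top h(X)=0$ almost surely. Every noise mechanism has the form (2) for some $r$, since we allow negative weights.

**Assumption 2.1 (Correct labels dominate).** Almost surely, $T^*_{kk}(X)>1/2$ for all $k$.

This fixes the names of the classes and makes $T^*(X)$ invertible. With $w_k^*=\mathbb E\pi_k^*(X)$, conditioning gives
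$$\widetilde\pi^*(x)=T^*(x)\pi^*(x),\qquad R_k(\phi)=\mathbb E[\pi_k^*(X)\{1-\phi_k(X)\}]/w_k^*. \tag{3}$$
Thus (1) depends only on $\pi^*$ and the law of $X$. The next example shows that a small $r$ need not determine $\pi^*$.

**Example 2.1 (Unidentifiability due to a part that ignores the class).** Let $T^*(x)=\{1-\eta(x)\}I+\eta(x)v\mathbf 1^\top$, where $v$ is a probability vector and $\eta(x)\in[0.1,0.4]$. Take a nonscalar diagonal matrix $Q$ with entries slightly below one. Put
$$\kappa=\mathbf 1^\top Q^{-1}\pi^*,\quad \pi'=Q^{-1}\pi^*/\kappa,\quad T'=Q+v\mathbf 1^\top(I-Q),\quad 1-\eta'=\kappa(1-\eta).$$
Then $\{(1-\eta')T'+\eta'v\mathbf 1^\top\}\pi'=T^*\pi^*$. Two different posteriors, each with at most two parts, give the same data.

## 3 Moment based estimation under instance-dependent label noise

### 3.1 Exponential tilting and density ratio model

We keep the model of Zhang, Tian and Li (2026) for the clean data. The log density ratios between classes are affine in a known basis $g:\mathbb R^p\to\mathbb R^d$. Equivalently, the posterior has the form
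$$\pi_{\gamma,\beta}(x)=\frac{t(g(x))}{\mathbf 1^\top t(g(x))},\qquad t_k(z)=\exp(\gamma_k+\langle\beta_k,z\rangle),\qquad \gamma_0=0,\ \beta_0=0. \tag{4}$$

**Assumption 3.1 (DRM).** We have $\pi^*=\pi_{\gamma^*,\beta^*}$, and $Z=g(X)$ has a Lebesgue density.

### 3.2 Identifiability

Example 2.1 changes only the intercepts, so it persists under the DRM. The following conditions exclude it.

**Definition 3.1 (Regularity).** Let $\mathcal L$ have basis $T_1,\dots,T_r$. The pair $(\beta,\mathcal L)$ is *regular* if:

- **(R1)** $\beta_1,\dots,\beta_{K-1}$ are linearly independent over $\mathbb Q$;
- **(R2)** no nonzero matrix in $\mathcal L$ has a zero column;
- **(R3)** the $r\times r$ minors of $[T_1t,\dots,T_rt]$, as polynomials in indeterminates $t_0,\dots,t_{K-1}$, have no nonconstant common factor.

These conditions do not depend on the basis. Condition (R1) holds for linearly independent slopes, and for almost all slopes even when $d=1$.

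**Proposition 3.1 (Regularity is generic).** If $r<K$, then (R2) and (R3) hold outside a proper algebraic subset of the $r$-tuples of matrices with unit column sums.

For instance, let $K\ge3$ and $\mathcal L=\operatorname{span}(I,T_2)$. The minors vanish together only on the eigenspaces of $T_2$. So (R2) and (R3) hold if $T_2$ has no diagonal entry equal to one and no eigenspace of dimension $K-1$ or more. This covers cyclic pair flipping at a varying rate.

A second obstruction arises when the weights imitate the posterior.

**Example 3.1 (Unidentifiability due to resonant weights).** Let $K\ge3$. Take a positive transition matrix $T$ with diagonal above $1/2$, a matrix $U$ with zero column sums, a probability vector $v$, and a nonscalar diagonal $Q$ near $I$. Put $\kappa=\mathbf 1^\top Q\pi^*$, $\pi'=Q\pi^*/\kappa$, and
$$T'=(T-v\mathbf 1^\top)Q^{-1}+v\mathbf 1^\top,\qquad U'=(T-U-v\mathbf 1^\top)Q^{-1}.$$
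Then
$$\{T+(\kappa^{-1}-1)U\}\pi^*=\{T'+(\kappa-1)U'\}\pi'.$$
As $Q\to I$, the span of $T',U'$ tends to that of $T,U+v\mathbf 1^\top$. Hence both sides satisfy (R2) and (R3) for almost all $(T,U)$ and all $Q$ close enough to $I$.

This example needs weights built from the true slopes. We now show that any given weight function can resonate with only a null set of slopes.

Let $\mathcal E$ be the ring of *exponential polynomials* on $\mathbb R^d$. These are the finite real combinations of the functions $z^\nu e^{\langle u,z\rangle}$, where $\nu$ is a multi-index and $u\in\mathbb R^d$ is called a *frequency*. A finite set $F\subset\mathbb R^d$ is a *frequency set* of $h$ if there are finitely many $c_i\in\mathcal E^r$, with all frequencies in $F$, such that for every $b\in\mathcal E^r$,
$$b(Z)^\top h(X)=0\ \text{ a.s.}\quad\Longleftrightarrow\quad b^\top c_i\equiv0\ \text{ for all } i. \tag{5}$$

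**Lemma 3.1 (Frequency sets).** Suppose $Z$ has a density. Every bounded measurable $h$ has a frequency set. One may take $F=\{0\}$ in each of these cases:

- (a) $h$ is a rational function of $g(x)$ on each cell of a countable measurable partition;
- (b) $\mathbb E\{h(X)h(X)^\top\mid Z\}$ is nonsingular with positive probability;
- (c) no nonzero $b\in\mathcal E^r$ satisfies the left side of (5).

Case (a) includes every deterministic assignment of instances to annotators. It also includes the piecewise affine weights of Xia et al. (2020), computed from $g(x)$. Case (b) concerns weights that vary with features outside $g$. For $r=2$, case (c) holds unless $h_1$ is a ratio of exponential polynomials in $Z$. Softmax weights have their own slopes as a frequency set.

**Assumption 3.2 (Regularity and no resonance).** The pair $(\beta^*,\mathcal L^*)$ is regular. For some frequency set $F$ of $h$, no nontrivial rational combination of $\beta_1^*,\dots,\beta^*_{K-1}$ lies in $\operatorname{span}_{\mathbb Q}F$.

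When $F=\{0\}$, the second requirement is just (R1).

**Theorem 3.1 (Identifiability threshold).** Suppose Assumptions 2.1 and 3.1 hold.

**(i)** Let $r<K$. For every law of $X$ and every weight function $h$, Assumption 3.2 holds for almost all $(\beta^*,T_1,\dots,T_r)$. Under that assumption, let $(\gamma,\beta,T(\cdot))$ be any regular model with at most $r$ parts and arbitrary weights that satisfies Assumption 2.1 and gives the same law of $(X,\widetilde Y)$. Then
$$\gamma=\gamma^*,\qquad\beta=\beta^*,\qquad T(X)=T^*(X)\ \text{ a.s.}$$

**(ii)** If $F=\{0\}$, the conclusion of (i) also holds for competing models that are not regular.

**(iii)** Let $r\ge K$. Suppose that the $h_j$ are bounded below by a positive constant, that each $T_j$ has diagonal above $1/2$, and that $[T_1\pi,\dots,T_r\pi]$ has rank $K$ for all $\pi$ in the support of $\pi^*(X)$. Then for every $\gamma$ near $\gamma^*$, there are positive weights with which $(\gamma,\beta^*,T_1,\dots,T_r)$ gives the same law of $(X,\widetilde Y)$.

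The proof is in Appendix A.3. Part (i) is generic identifiability in the sense of Allman et al. (2009).

The rank condition in (iii) is easily met. For $T_j=(1-\eta)I+\eta e_{j-1}\mathbf 1^\top$ with $j\le K$ and $0<\eta<1/2$, the first $K$ columns form the invertible matrix $(1-\eta)\pi\mathbf 1^\top+\eta I$. The condition therefore holds for all feature distributions on an open set of parts with arbitrarily little noise. For almost every choice of parts, it holds whenever $Z$ is confined to a small enough ball around a given point.

### 3.3 Moment based inference

A likelihood would contain a free weight vector for every observation. We instead use the consequence of (3) that $\widetilde\pi^*(x)$ lies in the subspace $\mathcal L^*\pi^*(x)$. This restriction is linear in $\widetilde\pi^*(x)$, so a single label gives an unbiased check of it.

Let $\theta=(\gamma,\beta,\mathcal L)$, where $\mathcal L$ is an $r$-dimensional subspace of the matrices whose column sums are all equal. These parameters form a smooth manifold. Write $\pi_\theta$ for (4). For a Frobenius-orthonormal basis $S_1,\dots,S_r$ of $\mathcal L$, define
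$$B=[S_1\pi_\theta(x),\dots,S_r\pi_\theta(x)],\qquad D_\theta(x)=\det(B^\top B),$$
$$S_\theta(x,y)=\sum_j\{\operatorname{adj}(B^\top B)B^\top e_y\}_j\,S_j,$$
$$\xi_\theta(x,y)=D_\theta e_y-S_\theta\pi_\theta,\qquad \zeta_\theta(x,y)=K^{-1/2}\{(S_\theta)_{kk}-D_\theta/2\}_{k\in[K]}.$$
The quantities $D_\theta,S_\theta,\xi_\theta,\zeta_\theta$ do not depend on the basis and are smooth in $\theta$. The vector $\xi_\theta$ is $D_\theta$ times the residual of $e_y$ after projection onto $\mathcal L\pi_\theta(x)$.

At $\theta^*=(\gamma^*,\beta^*,\mathcal L^*)$, equation (3) gives $\mathbb E(S_{\theta^*}\mid X)=D_{\theta^*}(X)T^*(X)$. Hence, whatever the weights,
$$\mathbb E(\xi_{\theta^*}\mid X)=0,\qquad \mathbb E\zeta_{\theta^*}\ge0. \tag{6}$$
Let $\mathbb P_n$ denote the sample mean and $(\cdot)_-$ the coordinatewise negative part. Our estimator $\widehat\theta$ minimizes over a compact set $\Theta$ the criterion
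$$M_n(\theta)^2=\frac1{n^2}\sum_{i,j}e^{-\|X_i-X_j\|^2}\xi_\theta(X_i,\widetilde Y_i)^\top\xi_\theta(X_j,\widetilde Y_j)+\|(\mathbb P_n\zeta_\theta)_-\|^2 .$$
The second term selects the names of the classes. For fixed $\delta\in(0,1)$, define
$$\mathcal C_n=\{\widehat\theta\}\cup\Big\{\theta\in\Theta:\ \sqrt n\,M_n(\theta)\le2+2\sqrt{2\log(2/\delta)}\Big\}.$$

### 3.4 Statistical guarantees

**Assumption 3.3 (Parameter space and moments).** The set $\Theta$ is compact and contains $\theta^*$. For each $\theta\in\Theta$, the function $D_\theta$ is not identically zero. Either $F=\{0\}$ or every $\theta\in\Theta$ is regular. Finally, $\mathbb E\|Z\|^2<\infty$.

**Theorem 3.2 (Estimator rate of convergence).** Under Assumptions 2.1 and 3.1, if $\theta^*\in\Theta$, then $\mathbb P(\theta^*\in\mathcal C_n)\ge1-\delta/2$ for every $n$. If Assumptions 3.2 and 3.3 also hold, then in local coordinates at $\theta^*$,
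$$\sup_{\theta\in\mathcal C_n}\|\theta-\theta^*\|=O_p(n^{-1/2}).$$
If in addition $\theta^*$ is interior to $\Theta$, then $\sqrt n(\widehat\theta-\theta^*)$ converges to a centered normal distribution.

The proof is in Appendix A.4. The clean posterior is thus estimated at the parametric rate although $T^*(x)$ is only measurable.

**Remark 3.1 (Unknown number of parts).** Take parameter sets as in Assumption 3.3 for each candidate dimension. By Proposition A.1 and the uniform convergence in Appendix A.4, $\min M_n$ has a positive limit in dimensions below $r$. So the smallest dimension with $\min M_n\le n^{-1/4}$ equals $r$ with probability tending to one.

## 4 Neyman-Pearson multiclass classification

### 4.1 A plug-in classifier with tightened constraints

Let $\Phi$ consist of finite mixtures of the linear rules $\arg\max_k\{a_k+\langle b_k,g(x)\rangle\}$, with ties going to the smallest index. Put $\widehat\pi=\pi_{\widehat\theta}$ and
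$$s_n=\sup_{\theta\in\mathcal C_n}\max_k\mathbb P_n|\pi_{\theta,k}-\widehat\pi_k|,\qquad \varepsilon_n=C_0\sqrt{\frac{dK\log K}{n}}+\sqrt{\frac{\log(2K/\delta)}{2n}},$$
where $C_0$ is the universal constant of Appendix A.5. Let $\widehat\phi$ solve, to within $1/n$ in the objective,
$$\min_{\phi\in\Phi}\sum_k\rho_k\frac{\mathbb P_n\{\widehat\pi_k(1-\phi_k)\}}{\mathbb P_n\widehat\pi_k}\quad\text{subject to}\quad\mathbb P_n\{\widehat\pi_k(1-\phi_k-\alpha_k)\}\le-\varepsilon_n-s_n,\ \ k\in\mathcal S. \tag{7}$$
If (7) is infeasible, no classifier is returned.

### 4.2 NPMC with noisy labels with statistical guarantees

**Theorem 4.1 (Error control and excess risk).** Suppose Assumptions 2.1 and 3.1 hold and $\theta^*\in\Theta$. For every $n$,
$$\mathbb P\big\{\widehat\phi\text{ is returned and }R_k(\widehat\phi)>\alpha_k\text{ for some }k\in\mathcal S\big\}\le\delta .$$
Suppose also that Assumptions 3.2 and 3.3 hold, and that some classifier satisfies the constraints of (1) strictly. Then $\widehat\phi$ is returned with probability tending to one, and
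$$\mathcal R(\widehat\phi)\le\mathcal R^*+O_p(n^{-1/2}),$$
where $\mathcal R^*$ is the value of (1) over all classifiers.

The first guarantee does not use identifiability, so it remains valid in Examples 2.1 and 3.1. The second does need it.

**Theorem 4.2 (Impossibility above the threshold).** In the setting of Theorem 3.1(iii), let $\beta_1^*\ne0$. There are $\alpha\in(0,1)$, $\epsilon>0$ and a second model with the same parts and slopes for which the following holds. Consider minimizing $R_1$ subject to $R_0\le\alpha$. For every $n$ and every procedure, under one of the two models,
$$\mathbb P\big\{R_0(\widehat\phi)\le\alpha+\epsilon\ \text{ and }\ R_1(\widehat\phi)\le\mathcal R^*+\epsilon\big\}\le1/2 .$$

Both proofs are in Appendix A.5.

**Remark 4.1 (Binary classification).** With two classes and two label values, the instance-independent case $r=1$ is the only one below the threshold. More label values help. If $\widetilde Y$ takes $L>K$ values, the matrices are $L\times K$, and the proof of Proposition 3.1 applies for $r<L$. When $F=\{0\}$, the proofs of Theorems 3.1(ii), 3.2 and 4.1 do not use the number of rows. A third label such as "uncertain" therefore allows two parts in a binary problem.

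## 5 Discussion and concluding remarks

The DRM does not need instance-independent noise. Generically it tolerates $K-2$ free noise functions along unknown directions, at no cost in the rate of estimation. One more free function is too many.

Three limitations remain. First, for weights with nonzero frequencies, we prove uniqueness only among regular models. We do not know whether, for generic true parameters, irregular competitors can be excluded as well. Second, $M_n$ is not convex, and we make no claim about the cost of computing $\widehat\theta$ or $s_n$. Third, the rates hold for a fixed distribution and are not claimed uniformly near the unidentified examples. The finite-sample error control is unaffected by this last point.

# Appendices

## A Theoretical proofs

We use two standard facts. The functions $z^\nu e^{\langle u,z\rangle}$ are linearly independent for distinct pairs $(\nu,u)$. A nonzero real-analytic function vanishes only on a null set. Hence $\mathcal E$ is an integral domain, and its nonzero elements are almost surely nonzero at $Z$. Let $\mathbb F$ be its fraction field.

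### A.1 Proofs of Proposition 3.1 and Lemma 3.1

*Proof of Proposition 3.1.* Failure of (R2) is a rank condition, hence algebraic. The tuples of degree-$r$ forms with a common factor of degree $j$ form the cone over the image of a product of projective spaces under multiplication, which is Zariski closed. Coprimality is the same over $\mathbb R$ and $\mathbb C$, so failure of (R3) is algebraic too. It remains to give one tuple satisfying both conditions.

Since $r<K$, there are independent vectors $f_1,\dots,f_{r+1}\in\mathbb R^K$ with $\mathbf 1^\top f_1=1$ and $\mathbf 1^\top f_j=0$ for $j>1$. Define $V_jt=(\mathbf 1^\top t)f_j+t_0f_{j+1}$. Set $T_1=V_1$ and $T_j=V_1+V_j$ for $j>1$; these have unit column sums. In a basis extending the $f_j$, the matrix $[V_1t,\dots,V_rt]$ is bidiagonal. Its minors include $(\mathbf 1^\top t)^r$ and $t_0^r$. These are coprime, which gives (R3). The first is nonzero at each $t=e_k$, which gives (R2). ∎

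*Proof of Lemma 3.1.* Let $\mathcal B$ be the $\mathcal E$-module of vectors $b$ satisfying the left side of (5), and let $V$ be its span in $\mathbb F^r$. Take the $c_i$ to be a basis of the annihilator of $V$, with denominators cleared. A vector $b\in\mathcal E^r$ annihilates all $c_i$ exactly when $b\in V$, that is, when $qb\in\mathcal B$ for some nonzero $q\in\mathcal E$. Since $q(Z)\ne0$ almost surely, this is equivalent to $b\in\mathcal B$. Let $F$ be the set of frequencies of the $c_i$.

In case (a), write $h=p_i(Z)/q_i(Z)$ on each cell of positive probability, with $p_i$ a polynomial vector. Then $b\in\mathcal B$ exactly when $b^\top p_i\equiv0$ for all $i$. Finitely many of the $p_i$ span the rest over $\mathbb F$, and these serve as the $c_i$.

In case (c), take the coordinate vectors as the $c_i$. In case (b), any $b\in\mathcal B$ satisfies $b(Z)^\top\mathbb E(hh^\top\mid Z)b(Z)=0$. Then $b(Z)=0$ with positive probability, so $b=0$ and (c) applies. ∎

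### A.2 Preliminaries on exponential sums

An *exponential sum* is an element of $\mathcal E$ whose terms all have $\nu=0$. For a model $(\gamma,\beta,\mathcal L)$ with basis $T_1,\dots,T_r$, put
$$A(z)=[T_1t(z),\dots,T_rt(z)]=\sum_kt_k(z)A_k,\qquad A_k=[T_1e_k,\dots,T_re_k].$$
Condition (R2) says that every $A_k$ is injective. Let $\mathcal W\subset\mathbb F^K$ be the column span of $A$. Let $\omega$ be the exterior product of a maximal independent set of columns, so that $v\in\mathcal W$ exactly when $v\wedge\omega\equiv0$. Let $\Lambda$ be the additive group generated by the $\beta_k$.

**Splitting.** Let $H\supset\Lambda$ be a subgroup of $\mathbb R^d$. Write $v\in\mathcal E^K$ as $\sum_{\nu,C}z^\nu v_{\nu,C}$, where $v_{\nu,C}$ is a vector of exponential sums with frequencies in the coset $C$ of $H$. *If $v\in\mathcal W$, then every $v_{\nu,C}\in\mathcal W$.* Indeed, $\omega$ consists of exponential sums with frequencies in $H$. The terms $z^\nu v_{\nu,C}\wedge\omega$ therefore involve disjoint sets of basis functions and vanish separately.

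**Newton polytopes.** In each argument, all frequencies lie in a finitely generated group $\Gamma\subset\mathbb R^d$. We identify $\Gamma$ with $\mathbb Z^m$ and take convex hulls in $\mathbb R^m$, *not* in $\mathbb R^d$. Rationally independent frequencies become linearly independent there. For a nonzero vector $v$ of exponential sums, $N(v)$ is the convex hull of its frequencies. Under (R1), $\Delta=\operatorname{conv}(\beta_0,\dots,\beta_{K-1})$ is a simplex of dimension $K-1$.

**Lemma A.1 (Division).** Let $(\beta,\mathcal L)$ be regular, and let $v\in\mathcal W$ be a nonzero vector of exponential sums. Then $v=Ac$ for a unique vector $c$ of exponential sums, and
$$N(v)=\Delta+N(c).$$
In particular, if all frequencies of $v$ are among the $\beta_k$, then $c$ is constant.

*Proof.* By splitting and multiplying by single exponentials, it suffices to construct $c$ when $v$ has frequencies in $\Lambda$. By (R1), the exponential sums with frequencies in $\Lambda$ form the Laurent polynomial ring in $t_1,\dots,t_{K-1}$, which has unique factorization.

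By (R2), some $r\times r$ minor of $A$ is nonzero, so $v=Ac$ for a unique $c$ over the fraction field of this ring. The minors remain coprime in the ring, since a nonunit common factor would homogenize to one violating (R3). By Cramer's rule, the product of any entry of $c$ with any minor lies in the ring. The reduced denominator of that entry thus divides every minor and is a unit.

Clearly $N(v)\subset\Delta+N(c)$. Take a linear functional with unique maximizers $\beta_k$ on $\Delta$ and $u$ on $N(c)$. The coefficient of $v$ at frequency $\beta_k+u$ is $e^{\gamma_k}A_kc_u$, where $c_u\ne0$ is the coefficient of $c$ at $u$. This is nonzero by (R2). The two polytopes have the same support function in a dense set of directions, so they coincide.

Finally, $\Delta+N(c)\subset\Delta$ forces $N(c)=\{0\}$. ∎

### A.3 Identifiability

From now on $A,\mathcal W,\omega,\Lambda,\Delta$ refer to the true model, and primes refer to a competitor. Expand the vectors in (5) as
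$$c_i=\sum_{\nu,\;u\in F}z^\nu e^{\langle u,z\rangle}c_{i\nu u},\qquad c_{i\nu u}\in\mathbb R^r .$$
*The vectors $c_{i\nu u}$ span $\mathbb R^r$.* Otherwise (5) would give a constant $b\ne0$ with $b^\top h(X)=0$ almost surely.

**Proposition A.1.** Suppose $r<K$ and Assumptions 2.1, 3.1 and 3.2 hold. Let $\mathcal L'$ be a space of dimension at most $r$, each of whose matrices has equal column sums. Let $\pi'=\pi_{\gamma',\beta'}$, and suppose $\widetilde\pi^*(X)\in\mathcal L'\pi'(X)$ almost surely. If $F=\{0\}$ or $(\beta',\mathcal L')$ is regular, then $\pi'=\Pi\pi^*$ and $\mathcal L'=\mathcal L^*\Pi^{-1}$ for a permutation matrix $\Pi$.

*Proof.* **Step 1: Removing the weights.** The vector $\widetilde\pi^*(X)$ is a positive multiple of $A(Z)h(X)$, and it is a combination of the columns of $A'(Z)$. Hence $\{A(Z)h(X)\}\wedge\omega'(Z)=0$ almost surely. Applying (5) to each coordinate gives
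$$Ac_i\in\mathcal W'\quad\text{for all }i. \tag{8}$$

**Step 2: Showing $\mathcal W\subset\mathcal W'$.** If $F=\{0\}$, split (8) with $H=\mathbb R^d$. This gives $Ac_{i\nu0}\in\mathcal W'$ for all $i,\nu$, and the claim follows because the $c_{i\nu0}$ span $\mathbb R^r$.

Suppose instead that the competitor is regular. Choose $i,\nu$ with $c=\sum_ue^{\langle u,z\rangle}c_{i\nu u}\ne0$. By splitting, $Ac\in\mathcal W'$. Lemma A.1, applied to both models, gives a vector $c'$ with
$$\Delta+N(c)=N(Ac)=\Delta'+N(c'). \tag{9}$$
Let $E_1,E_2\subset\mathbb R^m$ be the real spans of the $\beta_k^*$ and of $F$. These are rational subspaces, so Assumption 3.2 gives $E_1\cap E_2=\{0\}$. The left side of (9) is then a direct product of polytopes, and each of its edges is parallel to $E_1$ or to $E_2$.

Every edge of a Minkowski summand is parallel to an edge of the sum. To see this, maximize a functional that is generic among those exposing the given edge. Since $\Delta'$ is a simplex, every difference $\beta'_k-\beta'_l$ therefore lies in $E_1\cup E_2$. Recall that $\beta'_0=0$. A difference of nonzero vectors from $E_1$ and $E_2$ lies in neither space, so there are only two cases.

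*All $\beta_k'$ lie in $E_1$.* The group $H=\Gamma\cap E_1$ contains $\Lambda$ and $\Lambda'$, and distinct elements of $F$ lie in distinct cosets. Splitting (8) gives $Ac_{i\nu u}\in\mathcal W'$ for all $i,\nu,u$. Hence $\mathcal W\subset\mathcal W'$.

*All $\beta_k'$ lie in $E_2$.* The group $H=\Gamma\cap E_2$ contains $\Lambda'$ and $F$, and the $\beta_k^*$ lie in distinct cosets. Splitting (8) gives $(A_kc_i)\wedge\omega'\equiv0$ for all $k,i$. By the reverse implication in (5),
$$\{A_kh(X)\}\wedge\omega'(Z)=0\quad\text{a.s. for all }k.$$
Now $A_kh(X)$ is column $k$ of $T^*(X)$, and $\omega'(Z)\ne0$ almost surely. Thus $T^*(X)$ has rank at most $r<K$. This contradicts Assumption 2.1, so the case cannot occur.

Since $\dim\mathcal W=r\ge\dim\mathcal L'$, we conclude that $\mathcal W=\mathcal W'$ and $\dim\mathcal L'=r$. The remaining steps do not use regularity of the competitor.

**Step 3: Recovering the slopes.** Split the first column of $A$ along the cosets of $\Lambda'$. The component
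$$v=\sum_{k:\ \beta_k^*\in\Lambda'}t_kT_1e_k$$
lies in $\mathcal W'=\mathcal W$. It is nonzero because it includes $k=0$. By Lemma A.1, $N(v)$ contains a translate of $\Delta$, so $v$ has all $K$ frequencies. Therefore $\Lambda\subset\Lambda'$.

It follows that $\beta_1',\dots,\beta_{K-1}'$ are rationally independent, and that the $\beta_k^*$ are obtained from them by a nonsingular integer matrix. Hence $\operatorname{vol}\Delta\ge\operatorname{vol}\Delta'$ in their common span.

On the other hand, Lemma A.1 writes each column of $A'$ as $Ac$ with $\Delta+N(c)\subset\Delta'$. Comparing volumes shows that $\Delta'=\Delta+u$ for some $u$, and that $N(c)=\{u\}$ for every column. So there are a permutation $\sigma$ and a constant invertible matrix $G$ with
$$\beta'_{\sigma(k)}=\beta_k^*+u,\qquad A'=e^{\langle u,z\rangle}AG .$$

**Step 4: Recovering the intercepts and the parts.** Comparing coefficients gives
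$$e^{\gamma'_{\sigma(k)}-\gamma_k^*}A'_{\sigma(k)}=A_kG\quad\text{for all }k.$$
Multiply on the left by $\mathbf 1^\top$. The row $\mathbf 1^\top A'_{\sigma(k)}$ does not depend on $k$, and $\mathbf 1^\top A_kG=\mathbf 1^\top G\ne0$. Hence $\gamma'_{\sigma(k)}-\gamma^*_k$ is constant, and $\pi'_{\sigma(k)}=\pi_k^*$. The same display then shows that $\mathcal L'$ is $\mathcal L^*$ with its columns permuted by $\sigma$. ∎

*Proof of Theorem 3.1.* The set $\operatorname{span}_{\mathbb Q}F$ is countable. The excluded slopes thus lie in countably many proper affine subspaces. With Proposition 3.1, this proves the first claim of (i).

For a competitor as in (i) or (ii), Proposition A.1 gives $T(X)\Pi\in\mathcal L^*$ and $T(X)\Pi\pi^*(X)=T^*(X)\pi^*(X)$. Since $A(Z)$ has rank $r$ almost surely, $T(X)\Pi=T^*(X)$. A column of a transition matrix has at most one entry above $1/2$, so Assumption 2.1 forces $\Pi=I$. This proves (i) and (ii).

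For (iii), let $B_\gamma(x)=[T_j\pi_{\gamma,\beta^*}(x)]_{j\le r}$. As $\gamma\to\gamma^*$, we have $B_\gamma\to B_{\gamma^*}$ uniformly in $x$. The support of $\pi^*(X)$ is compact, so $(B_\gamma B_\gamma^\top)^{-1}$ is almost surely bounded, uniformly for $\gamma$ near $\gamma^*$. Define
$$h'=h+B_\gamma^\top(B_\gamma B_\gamma^\top)^{-1}(B_{\gamma^*}-B_\gamma)h .$$
Then $B_\gamma h'=\widetilde\pi^*$, and summing coordinates gives $\mathbf 1^\top h'=1$. Also $h'\to h$ uniformly. For $\gamma$ near $\gamma^*$, the components of $h'$ are therefore positive and linearly independent. ∎

### A.4 Asymptotic normality and coverage

**Lemma A.2 (First-order identifiability).** Suppose Assumptions 3.1 and 3.2 hold. If the derivative of $\mathbb E(\xi_\theta\mid X)$ at $\theta^*$ in a tangent direction $\dot\theta$ vanishes almost surely, then $\dot\theta=0$.

*Proof.* Represent $\dot\theta$ by $(\dot\gamma,\dot\beta,\dot T_1,\dots,\dot T_r)$, with $\dot\gamma_0=0$, $\dot\beta_0=0$ and $\mathbf 1^\top\dot T_j=0$. Then
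$$\dot A=\sum_kt_k\{\dot A_k+(\dot\gamma_k+\langle\dot\beta_k,z\rangle)A_k\}.$$
Write $\xi_\theta(x,y)=H_\theta(x)e_y$, where $H_\theta$ is $D_\theta$ times the residual projection. The identity $HA=0$ holds for every parameter value, so $\dot HA=-H\dot A$. The hypothesis says that $\dot HAh=0$. Since $D_{\theta^*}>0$ almost surely, we get $(\dot Ah)\wedge\omega=0$ almost surely.

By (5), $\dot Ac_i\in\mathcal W$. Distinct elements of $F$ lie in distinct cosets of $\Lambda$. Splitting therefore gives $\dot Ap\in\mathcal W$ for each polynomial vector $p=\sum_\nu z^\nu c_{i\nu u}$.

Choose such a $p\ne0$, with leading homogeneous part $p_+$. The terms of $\dot Ap$ of polynomial degree $\deg p+1$ are
$$\sum_kt_k\langle\dot\beta_k,z\rangle A_kp_+(z)=\sum_\nu z^\nu v_\nu .$$
Each $v_\nu$ lies in $\mathcal W$ by splitting, and has frequencies among the $\beta_k^*$. By Lemma A.1, $v_\nu=Aa_\nu$ with $a_\nu$ constant. Comparing coefficients of $t_k$ and using (R2) gives
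$$\langle\dot\beta_k,z\rangle p_+(z)=\sum_\nu z^\nu a_\nu\quad\text{for every }k.$$
The left side vanishes for $k=0$. It thus vanishes for all $k$, and $\dot\beta=0$.

Now $\dot A$ consists of exponential sums, so splitting gives $\dot Ac_{i\nu u}\in\mathcal W$. Hence all columns of $\dot A$ lie in $\mathcal W$. Lemma A.1 gives a constant $G$ with $\dot A_k+\dot\gamma_kA_k=A_kG$ for all $k$. Column sums yield $\dot\gamma_k\mathbf 1^\top=\mathbf 1^\top G$, so $\dot\gamma_k=\dot\gamma_0=0$. Then $\dot A_k=A_kG$, which says that every $\dot T_j$ lies in $\mathcal L^*$. This is the zero tangent vector. ∎

*Proof of Theorem 3.2.* Let $\mathcal H$ be the reproducing kernel Hilbert space of the Gaussian kernel, with unit-norm feature map $x\mapsto k_x$. Put $\psi_\theta=(k_X\otimes\xi_\theta,\zeta_\theta)\in\mathcal H^K\times\mathbb R^K$. Then $M_n(\theta)$ is the distance from $\mathbb P_n\psi_\theta$ to the cone $\{0\}\times\mathbb R_+^K$. Let $M(\theta)$ be the corresponding distance for $\mathbb E\psi_\theta$.

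**Coverage.** The operator norm of $B$ is at most one. Hence $D_\theta$, $\|S_\theta\|_F$ and $\|\xi_\theta\|$ are at most one, and $\|\psi_\theta\|\le2$. By (6),
$$M_n(\theta^*)\le\|\mathbb P_n\psi_{\theta^*}-\mathbb E\psi_{\theta^*}\|.$$
The right side has mean at most $2/\sqrt n$ and bounded differences $4/n$. McDiarmid's inequality gives the coverage claim.

**Consistency.** Suppose $M(\theta)=0$. Convolution with a Gaussian is injective on finite signed measures, so $\mathbb E(\xi_\theta\mid X)=0$. Since $D_\theta$ is analytic in $z$ and not identically zero, it is positive almost surely. Thus $\widetilde\pi^*(X)\in\mathcal L\pi_\theta(X)$.

Regularity implies $r<K$, because (R2) fails for $r>K$ and (R3) fails for $r=K$. By Proposition A.1, $\theta$ is a relabelling of $\theta^*$ by some $\Pi$. Then $D_\theta=D_{\theta^*}$ and $S_\theta=S_{\theta^*}\Pi^{-1}$. If $\Pi\ne I$, some coordinate of $\mathbb E\zeta_\theta$ equals
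$$K^{-1/2}\,\mathbb E[D_{\theta^*}\{T^*_{kl}(X)-1/2\}]\quad\text{with }k\ne l,$$
which is negative. Hence $\theta^*$ is the only zero of $M$ on $\Theta$.

Locally uniformly in $\theta$, the derivatives of $\psi_\theta$ of order $j=1,2$ are bounded by a constant times $(1+\|Z\|)^j$. Compactness and a finite covering give $\sup_\Theta\|\mathbb P_n\psi_\theta-\mathbb E\psi_\theta\|\to0$ in probability. Also $\sup_{\mathcal C_n}M_n=O_p(n^{-1/2})$, since $M_n(\widehat\theta)\le M_n(\theta^*)$. Therefore $\mathcal C_n$ shrinks to $\theta^*$.

**Rate and limit.** Let $\mu_n(\theta)=\mathbb P_n(k_X\otimes\xi_\theta)$, and let $J$ be the derivative of its mean at $\theta^*$. By Lemma A.2 and injectivity of Gaussian convolution, $J$ is injective. Its domain has finite dimension, so it is bounded below. The derivative bounds give, uniformly on $\mathcal C_n$,
$$\mu_n(\theta)=\mu_n(\theta^*)+\{J+o_p(1)\}(\theta-\theta^*).$$
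Both $\mu_n(\theta)$ and $\mu_n(\theta^*)$ are $O_p(n^{-1/2})$, which proves the rate.

Every coordinate of $\mathbb E\zeta_{\theta^*}$ is strictly positive. So with probability tending to one, $M_n=\|\mu_n\|$ on a fixed neighborhood of $\theta^*$. If $\theta^*$ is interior, the first-order condition gives
$$\sqrt n(\widehat\theta-\theta^*)=-(J^\top J)^{-1}J^\top\sqrt n\,\mu_n(\theta^*)+o_p(1),$$
where $J^\top$ is the adjoint. The leading term is a normalized sum of independent, identically distributed, bounded, centered vectors. The central limit theorem completes the proof. ∎

### A.5 Class-specific error control

*Proof of Theorem 4.1.* Set $\alpha_k=0$ for $k\notin\mathcal S$, and define
$$V_n=\max_k\sup_{\phi\in\Phi}\big|(\mathbb P_n-\mathbb E)\{\pi_k^*(1-\phi_k-\alpha_k)\}\big|.$$
Each supremum is unchanged if we restrict to linear rules. The region assigned to class $k$ by such a rule is an intersection of $K-1$ halfspaces in $\mathbb R^d$. These regions have VC dimension $O(dK\log K)$ (Blumer et al., 1989).

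A class of VC dimension $v$ has $L_2$ covering numbers at most $(2/\epsilon)^{Cv}$ for a universal $C$ (Vershynin, 2018, Theorem 8.3.18). Multiplication by $\pi_k^*$ does not increase them. Dudley's inequality thus bounds the mean of each supremum by $C_0\sqrt{dK\log K/n}$, with $C_0$ universal. McDiarmid's inequality and a union bound give $\mathbb P(V_n>\varepsilon_n)\le\delta/2$. Also $V_n=O_p(n^{-1/2})$.

**Error control.** With probability at least $1-\delta$, both $V_n\le\varepsilon_n$ and $\theta^*\in\mathcal C_n$. On that event, every $\phi$ feasible for (7) and every $k\in\mathcal S$ satisfy
$$w_k^*\{R_k(\phi)-\alpha_k\}\le\mathbb P_n\{\widehat\pi_k(1-\phi_k-\alpha_k)\}+s_n+\varepsilon_n\le0 .$$

**Approximation by $\Phi$.** We claim that for every classifier $\phi$ and every $\epsilon>0$, some $\phi'\in\Phi$ has $R_k(\phi')\le R_k(\phi)+\epsilon$ for all $k$. Otherwise the risk vector $R(\phi)$ lies outside the closure of the convex set $R(\Phi)+\mathbb R_+^K$. Separation gives $\lambda\ge0$ with $\lambda^\top R(\phi)<\inf_\Phi\lambda^\top R$. Risks are bounded, so we may perturb $\lambda$ to be strictly positive. But $\arg\max_k\lambda_k\pi_k^*/w_k^*$ minimizes $\lambda^\top R$ over all classifiers, and it is a linear rule by (4). This is a contradiction.

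**Excess risk.** By Theorem 3.2 and the derivative bound for the softmax,
$$b_n:=V_n+\varepsilon_n+s_n+\max_k\mathbb P_n|\widehat\pi_k-\pi_k^*|+1/n=O_p(n^{-1/2}).$$
Let $\phi^*$ be feasible for (1) and within $1/n$ of optimal. Let $\phi^\circ$ be strictly feasible. For a large constant $C$, approximate $(1-Cb_n)\phi^*+Cb_n\phi^\circ$ by an element of $\Phi$ as above, with $\epsilon=1/n$. This is possible when $Cb_n\le1$, an event of probability tending to one.

The resulting classifier has $w_k^*(R_k-\alpha_k)\le-b_n$ for $k\in\mathcal S$, so it is feasible for (7). Its risk is at most $\mathcal R^*+O(b_n)$. The objective of (7) differs from $\mathcal R$ by $O_p(n^{-1/2})$ uniformly on $\Phi$, and the result follows. ∎

*Proof of Theorem 4.2.* Let $U=\langle\beta_1^*,Z\rangle$, which has no atoms. Consider the models of Theorem 3.1(iii). With intercepts $\gamma$, the class-0 law $P_0^\gamma$ has density proportional to the class-0 posterior with respect to the law of $X$.

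We first show that the law of $U$ under $P_0^\gamma$ is not constant near $\gamma^*$. For bounded $f$, differentiate the mean of $f(U)$ at $\gamma^*$. Moving $\gamma_1$ alone gives $-\operatorname{Cov}_0\{f(U),\pi_1^*\}$. Moving $\gamma_1,\dots,\gamma_{K-1}$ together gives $\operatorname{Cov}_0\{f(U),\pi_0^*\}$. If both vanished for all $f$, then $\mathbb E_0(\pi_0^*\mid U)$ and $\mathbb E_0(\pi_1^*\mid U)$ would be constant. This is impossible, because their ratio is $e^{-\gamma_1^*-U}$.

Hence the true model and a nearby one can be named $a$ and $b$, in some order, so that for some $q$,
$$P_0^a(U>q)>P_0^b(U>q)=:\alpha .$$
The two laws are equivalent, so $0<\alpha<1$. Under $b$ we have $dP_1/dP_0=Ce^U$ for a constant $C>0$. Let $\phi^*$ choose class 0 if $U\le q$ and class 1 otherwise. Since $1-\phi_1\ge\phi_0$, every classifier satisfies
$$R_1^b(\phi)-R_1^b(\phi^*)+Ce^q\{R_0^b(\phi)-\alpha\}\ \ge\ C\,\mathbb E_0^b\{|e^U-e^q|\,|\phi_0-\phi_0^*|\}.$$
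Thus $\phi^*$ is optimal under $b$. Any sequence of classifiers that is asymptotically feasible and optimal under $b$ has $\phi_0\to\phi_0^*$ in probability. Along it, $R_0^a(\phi)\to P_0^a(U>q)>\alpha$.

So for some $\epsilon>0$, no classifier meets the two requirements of the theorem under both models. The data have the same law under $a$ and $b$, so the two success probabilities sum to at most one. ∎
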